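\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\hel}{\mathrm{H}^2}
\newcommand{\kmix}{k\textnormal{-mix}}
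\newcommand{\one}{\mathbf{1}}

\title{Agnostic Private Density Estimation for GMMs\\ with the Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that mixtures of $k$ unrestricted Gaussians in $\R^d$ can be learned privately and agnostically in total variation with approximation factor $2$. No smaller factor is possible, even without privacy. \citet{AAL24} obtained factor $21$ from about $k^2d^4$ samples. Our learner uses about $kd^2$, and its sample complexity is optimal up to logarithms for every fixed factor above $2$. We also prove a private oracle inequality in squared Hellinger distance. It holds with any factor above $2$, has the optimal remainder $\tilde O((kd^2+k\log(1/\delta))/(\eps n))$, and does not require knowing $k$.

Both results rest on privately computing an \emph{envelope}: a function of polynomially bounded integral that dominates almost all the mass shared by the unknown distribution and its best approximating mixture.
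\end{abstract}

\section{Introduction}

An agnostic density estimator sees samples from an arbitrary distribution $g$ and competes with the best approximation of $g$ in a class $\cF$. Its error has two parts. The additive part shrinks as more data arrive. The other part is a multiple of the distance from $g$ to $\cF$, and more data do not reduce it. For large samples, the guarantee is therefore governed by this multiple.

\begin{definition}[Agnostic density estimation]
An algorithm is a \emph{$C$-agnostic $(n,\alpha,\beta)$-learner} for $\cF$ if, given $n$ independent samples from any distribution $g$, it returns a density $\hat f$ that satisfies
\[
\dtv(\hat f,g)\le C\inf_{f\in\cF}\dtv(f,g)+\alpha
\]
with probability at least $1-\beta$. We call $C$ the \emph{approximation factor}. The output need not belong to $\cF$.
\end{definition}

For finite classes and without privacy, the best factor is $2$, and it is $3$ if the output must lie in $\cF$ \citep{BKM19}. We ask for the best factor under differential privacy \citep{DMNS06} when $\cF$ is the class $\kmix(\cG_d)$ of Gaussian mixture models (GMMs) with $k$ components in $\R^d$. The means, covariances and weights are unrestricted.

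\subsection{Private density estimation for GMMs}

Without privacy, $\tilde\Theta(kd^2/\alpha^2)$ samples are necessary and sufficient \citep{ABHLMP20}. With privacy, \citet{AAK21} gave an agnostic learner for one unrestricted Gaussian, and \citet{AAL23} gave the first learner for mixtures in the realizable case $g\in\kmix(\cG_d)$. Still in the realizable case, \citet{AMN24} reduced the sample size to
\[
\tilde O\Big(\frac{kd^2}{\alpha^2}+\frac{kd^2+d^{1.75}k^{1.5}\log^{0.5}(1/\delta)+k^{1.5}\log^{1.5}(1/\delta)}{\alpha\eps}+\frac{k^2d}{\alpha}\Big),
\]
and proved the lower bound
\begin{equation}\label{eq:amn}
\tilde\Omega\Big(\frac{kd^2}{\alpha^2}+\frac{kd^2}{\alpha\eps}+\frac{k\log(1/\delta)}{\alpha\eps}\Big).
\end{equation}

The work closest to ours is that of \citet{AAL24}. Using list global stability, they obtained a private $21$-agnostic learner with $\tilde O((k^2d^4+kd^2\log(1/\delta))/(\alpha^2\eps))$ samples. More recently, \citet{AABKLMS26} proved that every agnostically learnable class is privately agnostically learnable. Their reduction squares the non-private sample size, which for GMMs gives $\tilde O(k^2d^4\log(1/\delta)/(\alpha^4\eps))$. We know of no private learner for this class with factor below $3$ at any sample size. This leaves the following question.

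\begin{quote}
Does privacy force a worse approximation factor for GMMs? If it does not, can the best factor be approached with the best number of samples?
\end{quote}

\subsection{Our contributions}

Throughout, $\eps\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/3]$. For $\gamma\in[0,1]$ put
\[
K_\gamma=\min\Big\{\frac1{\gamma^2+\alpha},\ \sqrt{\frac{\log(1/\delta)}{\gamma^2+\alpha}}\Big\}.
\]

\begin{theorem}[Private agnostic learning of GMMs with the optimal factor]\label{thm:tv}
For every $\gamma\in[0,1]$, the class $\kmix(\cG_d)$ has an $(\eps,\delta)$-differentially private $(2+\gamma)$-agnostic $(n,\alpha,\beta)$-learner with
\[
n=\tilde O\left(k\big(d^2+\log\tfrac1\beta\big)\Big(\frac1{\alpha^2}+\frac{K_\gamma}{\alpha\eps}\Big)+\frac{k\log(1/\delta)}{\alpha\eps}\right).
\]
\end{theorem}

For constant $\beta$, the theorem has the following consequences.
\begin{itemize}
\item With $\gamma=0$ the factor is exactly $2$, which is optimal for all $k$ and $d$ (Proposition~\ref{prop:lower}(a)). The sample size is at most $\tilde O(kd^2/(\alpha^2\eps)+k\log(1/\delta)/(\alpha\eps))$, so both the factor and the sample size of \citet{AAL24} are improved.
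\item For every constant $\gamma>0$, the sample size matches the realizable lower bound \eqref{eq:amn}.
\item It matches \eqref{eq:amn} at $\gamma=0$ as well when $\eps=\Omega(\min\{1,\sqrt{\alpha\log(1/\delta)}\})$. For $\gamma=0$ and smaller $\eps$, we do not know whether the extra factor $K_0$ is needed.
\end{itemize}

Our second result concerns the squared Hellinger distance $\hel(f,g)=1-\int\sqrt{fg}$. Since $\hel\le\dtv$, a total variation guarantee gives a Hellinger guarantee in the realizable case, but only at the rate $n^{-1/2}$. We obtain the rate $1/n$ in the agnostic setting, with an algorithm that is not told the number of components.

\begin{theorem}[Private Hellinger oracle inequality for GMMs]\label{thm:hel}
For every $\gamma\in(0,1]$ there is an $(\eps,\delta)$-differentially private algorithm that, given $n\ge4$ samples from any distribution $g$ on $\R^d$, returns a density $\hat f$ such that, with probability at least $1-\beta$,
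\[
\hel(\hat f,g)\le\min_{k\ge1}\left\{(2+\gamma)\inf_{f\in\kmix(\cG_d)}\hel(f,g)
+c\,k\,\frac{(d^2+\log\frac1\beta)\log^3(nd)+\log\frac1\delta}{\gamma^3\eps n}\right\}.
\]
Here $c$ is an absolute constant.
\end{theorem}

The number $2$ cannot be lowered here either, and for constant $\gamma$ and $\beta$ the remainder is optimal up to logarithms (Proposition~\ref{prop:lower}(b),(c)). Like the earlier learners for unrestricted GMMs, ours are not computationally efficient.

To reach factor $2$, we cannot afford to lose a constant when passing from all GMMs to a finite set of candidates. The following object makes this step essentially lossless.

\begin{definition}[Envelope]\label{def:env}
Let $g$ be a distribution and $f$ a density. A function $U\ge0$ is a \emph{$(\theta,\Delta)$-envelope} for $(g,f)$ if
\[
\int\big(\min(g,f)-U\big)_+\le\theta\,\hel(g,f)+\Delta .
\]
\end{definition}

An envelope may be very crude: we allow $\int U$ to be polynomial in $n$. Even so, truncating $f$ at $U$ barely increases its error on $g$, and the truncated mixtures have a small finite cover. The proofs have two parts. We \textit{(i)} reduce private learning with factor $2$ to finding an envelope, and \textit{(ii)} find an envelope privately. Part \textit{(ii)} locates all the components with one draw from an exponential mechanism over \emph{sets} of components, so no privacy is spent on composition over the $k$ components.

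\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:red} proves the reduction. Section~\ref{sec:mix} constructs private envelopes for mixtures of a general class. Section~\ref{sec:gmm} specializes to Gaussians and proves the two theorems and their optimality. Section~\ref{sec:related} discusses related work and the origins of our tools.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The notation $\tilde O(x)$ hides powers of $\log x$. We write $\cG_d$ for the Gaussian densities on $\R^d$ with positive definite covariance, and $\kmix(\cF)$ for the convex combinations of $k$ members of $\cF$. A \emph{sub-density} is a non-negative real function on $\R^d$ with Lebesgue integral at most $1$. For distributions $f$ and $g$,
\[
\dtv(f,g)=\tfrac12\|f-g\|_1=\int(g-f)_+,\qquad \hel(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2 .
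\]

The unknown distribution $g$ need not have a Lebesgue density. Integrals are taken against Lebesgue measure plus the singular part of $g$, and $g$ is identified with its density for this measure. Inside integrals, all Lebesgue densities and envelopes are read as zero on a null set that carries the singular part. Bounded test functions keep their values there. As usual, suprema over function classes are assumed measurable.

The \emph{pseudo-dimension} of a class $\cB$ of functions is the VC dimension of the sets $\{(x,y):b(x)>y\}$, $b\in\cB$. Suppose it is at most $v$. Then for each fixed function $y(\cdot)$, the classes $\{\{b>y\}:b\in\cB\}$ and $\{\{b<y\}:b\in\cB\}$ have VC dimension at most $v$. By Sauer's lemma, each induces at most $(m+1)^v$ subsets of any $m$ points.

\begin{theorem}[Theorem 6 of \citealp{H92}]\label{thm:haussler}
Let $\nu$ be a probability measure and $\xi\in(0,1]$. A class of $[0,1]$-valued functions with pseudo-dimension at most $v\ge1$ contains a $\xi$-cover of itself in $L_1(\nu)$ of size at most $2(\frac{2e}\xi\log\frac{2e}\xi)^v$.
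\end{theorem}

The next statement follows from the relative deviation bounds of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL05} and the AM--GM inequality.

\begin{theorem}[Relative deviations]\label{thm:vc}
Suppose a class of sets induces at most $\Pi$ subsets of any $2n$ points. Draw $n$ independent samples from $P$, and let $N(R)$ be the number that fall in $R$. With probability at least $1-\beta$, every $R$ in the class satisfies
\[
N(R)\le2nP(R)+4\log(8\Pi/\beta),\qquad nP(R)\le2N(R)+4\log(8\Pi/\beta).
\]
\end{theorem}

\subsection{Differential privacy}

\begin{definition}[Differential privacy]
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(S)\in O]\le e^\eps\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all data sets $S,S'$ of equal size that differ in one entry. When $\delta=0$ we write $\eps$-DP.
\end{definition}

We use four standard facts \citep{DR14}.
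\begin{itemize}
\item Sampling $h$ from a fixed finite set with probability proportional to $e^{F(h,S)}$ is $2a$-DP if changing one entry of $S$ changes $F$ by at most $a$. This is the exponential mechanism \citep{MT07}.
\item Post-processing preserves privacy.
\item An adaptive sequence of $(\eps,\delta)$-DP algorithms run on fixed disjoint parts of the data is $(\eps,\delta)$-DP.
\item An adaptive composition of $T$ algorithms, each $\eps_0$-DP, is $T\eps_0$-DP. It is also $(\eps_0\sqrt{2T\log(1/\delta)}+T\eps_0(e^{\eps_0}-1),\delta)$-DP.
\end{itemize}
In particular, such a composition is $(\eps,\delta)$-DP whenever
\begin{equation}\label{eq:comp}
\eps_0\le\frac{\eps}{4\min\{T,\sqrt{T\log(1/\delta)}\}}.
\end{equation}

\begin{theorem}[Private hypothesis selection, \citealp{AAK21}]\label{thm:phs}
Every finite class $\cM$ has an $\eps$-DP $3$-agnostic $(n,\alpha,\beta)$-learner with output in $\cM$ and $n=O(\log(|\cM|/\beta)(\frac1{\alpha^2}+\frac1{\alpha\eps}))$.
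\end{theorem}

\begin{theorem}[Theorem 1.6 of \citealp{AMN24}]\label{thm:amn}
Let $k\ge2$, let $\alpha$ and $\eps$ be at most a small absolute constant, and let $\delta\le(\alpha\eps/d)^{c}$ for a large absolute constant $c$. An $(\eps,\delta)$-DP algorithm that learns every $g\in\kmix(\cG_d)$ to total variation error $\alpha$ with probability $2/3$ needs the number of samples in \eqref{eq:amn}.
\end{theorem}

Our claims of optimal sample complexity refer to this range of parameters.

\section{From envelopes to agnostic private density estimation}\label{sec:red}

In this section the envelope is public, and we show how to learn with it.

\begin{theorem}[Private agnostic learning via envelopes]\label{thm:red}
Let $\cF$ be a class of densities with pseudo-dimension at most $v\ge1$. Let $n\ge2$ and $D=v\log n+\log(1/\beta)$. Let $U\ge0$ be a given function with $\int U\le16n^2$.
\begin{enumerate}
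\item[(a)] Let $\gamma\in[0,1]$, and suppose $n\ge c\,kD\big(\frac1{\alpha^2}+\frac{K_\gamma\log n}{\alpha\eps}\big)$ for a large absolute constant $c$. There is an $(\eps,\delta)$-DP algorithm using $2n$ samples from $g$ with the following property. If $f\in\kmix(\cF)$ and $U$ is an $(\alpha,\alpha)$-envelope for $(g,f)$, then with probability at least $1-3\beta$,
\[
\dtv(\hat f,g)\le(2+\gamma)\dtv(f,g)+12\alpha .
\]
\item[(b)] Let $\gamma\in(0,1]$. There is an $\eps$-DP algorithm using $n$ samples from $g$, and not depending on $k$ or $\Delta$, with the following property. If $f\in\kmix(\cF)$ and $U$ is a $(\gamma^2/120,\Delta)$-envelope for $(g,f)$, then with probability at least $1-2\beta$,
\[
\hel(\hat f,g)\le(2+\gamma)\hel(f,g)+O\Big(\frac\Delta\gamma+\frac{kD\log^2n}{\gamma^2\eps n}\Big).
\]
\end{enumerate}
\end{theorem}

Both algorithms follow the same plan.

\textbf{Step I.} We truncate the mixtures at a multiple of the envelope and take a finite cover $\cH$.

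\textbf{Step II.} We maintain an estimate $q_t$. Each $h\in\cH$ defines a bounded test, chosen so that it distinguishes $q_t$ from $g$ whenever the error of $q_t$ exceeds twice that of $h$. In each round we select one test privately.

\textbf{Step III.} We correct $q_t$ along the selected test. No test asks us to raise $q_t$ where it is already well above the truncation level. For this reason the number of rounds depends on $\log\int U$ instead of $\log|\cH|$, which keeps the cost of privacy low.

\subsection{The candidates and the private tester}

Let $\bar U=n^2U+\phi$, where $\phi$ is the standard Gaussian density. Then $\bar U>0$ and $\int\bar U\le17n^4$. Put $\nu=\bar U/\int\bar U$.

\begin{lemma}\label{lem:cover}
For each $k\le n$ there is a set $\cM_k\subseteq\kmix(\cF)$ with $\log|\cM_k|=O(kv\log n)$ such that the class $\cH_k=\{\min(f',\bar U):f'\in\cM_k\}$ has the following property. For every $f\in\kmix(\cF)$, some $h^*\in\cH_k$ satisfies $\|\min(f,\bar U)-h^*\|_1\le n^{-2}$.
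\end{lemma}

\begin{proof}
Round the weights of $f$ to multiples of $1/(2n^3)$ that sum to $1$. This moves $f$ by at most $1/(2n^2)$ in $L_1$. For each such weight $w$, the functions $\min(wf_0/\bar U,1)$ with $f_0\in\cF$ form a class of pseudo-dimension at most $v$. Apply Theorem~\ref{thm:haussler} with $\nu$ and $\xi=1/(34n^7)$. It gives $n^{O(v)}$ members of $\cF$ whose functions $\min(wf_0,\bar U)$ approximate all such functions to within $1/(2n^3)$ in $L_1$.

Let $\cM_k$ consist of the mixtures with rounded weights whose components come from these sets. For non-negative $a_i$ we have $\min(\sum_ia_i,\bar U)=\min(\sum_i\min(a_i,\bar U),\bar U)$. Hence replacing the $k$ components moves the truncated mixture by at most $k/(2n^3)\le1/(2n^2)$.
\end{proof}

Algorithm~\ref{alg:tester} selects the tests. It reads a new batch in each round but keeps the scores from earlier batches. As a result, the statistical cost $\log|\cH|$ is paid only once.

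\begin{algorithm}[h]
\caption{Private Tester}\label{alg:tester}
\begin{algorithmic}[1]
\Require A finite set $\cH$ with a prior $\pi$, a rate $\lambda\in(0,1]$, and disjoint batches $S_1,\dots,S_T$ of size $m$.
\For{$t=1,\dots,T$}
\State Receive $\varphi_{t,h}:\R^d\to[-1,1]$ and $o_{t,h}\in\R$ for all $h\in\cH$, determined by $h_1,\dots,h_{t-1}$.
\State Let $G_t(h)=\lambda\sum_{x\in S_t}(\varphi_{t,h}(x)-o_{t,h})$.
\State Draw and release $h_t\sim\pi_t$, where $\pi_t(h)\propto\pi(h)\exp(G_1(h)+\dots+G_t(h))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tester}
Given the earlier draws, each draw of Algorithm~\ref{alg:tester} is $4\lambda$-DP. Suppose the data are i.i.d.\ from $g$, and let $a_t^\pm(h)=\int(\varphi_{t,h}\pm\lambda\varphi_{t,h}^2)g-o_{t,h}$. For each fixed $h^*\in\cH$, with probability at least $1-2\beta$,
\[
\frac1T\sum_ta_t^-(h^*)\le\frac1T\sum_ta_t^+(h_t)+\xi,\qquad\text{where }\ \xi=\frac{\log(1/\pi(h^*))+2\log(1/\beta)}{\lambda mT}.
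\]
\end{lemma}

\begin{proof}
Once $h_1,\dots,h_{t-1}$ are fixed, changing one entry changes the exponent by at most $2\lambda$. This gives the privacy claim.

Let $\E_t$ denote expectation given the batches and draws of the rounds before $t$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that, for every $h$,
\[
\E_t\,e^{G_t(h)-\lambda ma_t^+(h)}\le1,\qquad \E_t\,e^{\lambda ma_t^-(h)-G_t(h)}\le1 .
\]
Let $\Phi_t=\sum_h\pi(h)e^{G_1(h)+\dots+G_t(h)}$, with $\Phi_0=1$ and $\pi_0=\pi$. Then $\pi_t(h)\Phi_t/\Phi_{t-1}=\pi_{t-1}(h)e^{G_t(h)}$. Averaging first over $h_t$ and then over $S_t$ gives
\[
\E_t\Big[\frac{\Phi_t}{\Phi_{t-1}}e^{-\lambda ma_t^+(h_t)}\Big]=\sum_h\pi_{t-1}(h)\,\E_t\,e^{G_t(h)-\lambda ma_t^+(h)}\le1 .
\]
Multiply over $t$ and apply Markov's inequality. Each of the bounds
\[
\log\Phi_T\le\lambda m\sum_ta_t^+(h_t)+\log\tfrac1\beta,\qquad
\lambda m\sum_ta_t^-(h^*)\le\sum_tG_t(h^*)+\log\tfrac1\beta
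\]
then holds with probability at least $1-\beta$. They combine with $\sum_tG_t(h^*)\le\log\Phi_T+\log(1/\pi(h^*))$ to give the lemma.
\end{proof}

In both proofs below, we abbreviate $\varphi_t=\varphi_{t,h_t}$ and $V_t(h)=\int\varphi_{t,h}(g-q_t)$. We will always have $\int q_t=1$, so adding a constant to a test does not change $V_t$.

\subsection{Total variation distance}

\begin{proof}[Proof of Theorem~\ref{thm:red}(a)]
\textbf{The algorithm.} Apply Theorem~\ref{thm:phs} to $\cM_k$ and the first $n$ samples, and call the result $q_1$. Set
\begin{gather*}
Y=\bar U+q_1,\qquad \kappa=\frac\alpha{18n^4},\qquad Z=\log\frac{12}\kappa,\qquad \eta=\frac{\max(\gamma,\sqrt\alpha)}{240},\\
T=\lceil Z/\eta^2\rceil,\qquad m=\lfloor n/T\rfloor,\qquad \lambda=\min\Big\{\frac\alpha2,\ \frac{\eps}{16\min\{T,\sqrt{T\log(1/\delta)}\}}\Big\}.
\end{gather*}
Note that $\kappa\int Y\le\alpha$ and $T=O(\log n/(\gamma^2+\alpha))$. The assumption on $n$ gives $T\le n$.

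Run Algorithm~\ref{alg:tester} on the other $n$ samples, with the uniform prior on $\cH_k$. Start from the function $z_1=0$. In round $t$ use
\[
q_t=q_1+\kappa Y\sinh z_t,\qquad
\varphi_{t,h}=\begin{cases}\dfrac{h-q_t}{h+(q_t)_-}&\text{where }q_t<h,\\[2mm]-1&\text{elsewhere,}\end{cases}
\qquad o_{t,h}=\int\varphi_{t,h}\,q_t .
\]
After $h_t$ is drawn, let $z_{t+1}=z_t+\eta(\varphi_t-c_t)$, where the constant $c_t\in[-1,1]$ makes $\int Y\sinh z_{t+1}=0$. Such a constant exists by continuity: by induction $\int Y\sinh z_t=0$, so the new integral is non-negative at $c_t=-1$ and non-positive at $c_t=1$. Thus $\int q_t=1$, although $q_t$ may take negative values. Output $\hat f=\bar q_+/\int\bar q_+$, where $\bar q=\frac1T\sum_{t\le T}q_t$.

\medskip\noindent
\textbf{Utility analysis.} Let $r_t=\frac12\|g-q_t\|_1=\int(g-q_t)_+$, and let $\bar r$ be the average of $r_1,\dots,r_T$. Since $\|\hat f-\bar q_+\|_1=\int\bar q_-$,
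\[
\|g-\hat f\|_1\le\|g-\bar q_+\|_1+\int\bar q_-=\|g-\bar q\|_1\le2\bar r .
\]
Put $\rho=\dtv(f,g)+3\alpha$. It is enough to prove $\bar r\le(2+\gamma)\rho+3\alpha$.

\emph{Step I: a good candidate.} Let $h^*=\min(f',\bar U)$ be given by Lemma~\ref{lem:cover}. Since $\bar U\ge U$ and $\hel\le1$,
\[
\int(g-h^*)_+\le\int(g-f)_++\int(\min(g,f)-U)_++n^{-2}\le\rho .
\]
As $\int h^*\le1$, it follows that $\|g-h^*\|_1\le2\rho$. As $f'\ge h^*$, it also follows that $\dtv(f',g)\le\rho$. So with probability at least $1-\beta$ we have $r_1\le3\rho+\alpha\le4\rho$. Fix such a $q_1$.

\emph{Step II: the tests.} Integrating Claim~\ref{cl:tv} with $h=h^*$ and $q=q_t$ gives
\[
r_t\le2\rho+V_t(h^*)-\int\frac{(h^*-q_t)_+^2}{h^*+(q_t)_-}.
\]
We have $\int(h^*-q_t)_+\ge r_t-\rho$ and $\int(h^*+(q_t)_-)\le1+r_t$. By the Cauchy--Schwarz inequality over $t$ and $x$, the last integral in the display averages to at least $(\bar r-\rho)_+^2/(1+\bar r)$.

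In Lemma~\ref{lem:tester} we have $|a_t^\pm(h)-V_t(h)|\le\lambda\le\alpha/2$. Also $\xi=O(kD/(\lambda n))$, which is at most $\alpha$ by the assumption on $n$. So with probability at least $1-2\beta$,
\begin{equation}\label{eq:tvmain}
\bar r\le2\rho+2\alpha+\frac1T\sum_tV_t(h_t)-\frac{(\bar r-\rho)_+^2}{1+\bar r}.
\end{equation}

\emph{Step III: the corrections.} We first show that $|z_t|\le Z$ everywhere. Where $\sinh z_t>1/\kappa$, we have $q_t>Y\ge h_t$, so $\varphi_t=-1$ and $z_t$ does not increase. Where $\sinh z_t<-1/\kappa$, we have $q_t<0$, so $\varphi_t=1$ and $z_t$ does not decrease. Each step has size at most $2\eta\le1$. Hence $|z_t|\le\operatorname{arsinh}(1/\kappa)+1\le Z$.

For $|y|\le1$ we have $\cosh(z+y)\le\cosh z+y\sinh z+y^2\cosh z$. Summing over $t$ and using $\cosh z_{T+1}\ge1=\cosh z_1$, we get, pointwise,
\[
-\sum_t(z_{t+1}-z_t)\sinh z_t\le4\eta^2\sum_t(1+|\sinh z_t|).
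\]
Therefore
\begin{align*}
\eta\sum_tV_t(h_t)&=\sum_t\int(z_{t+1}-z_t)(g-q_t)
=\int z_{T+1}(g-q_1)-\kappa\int Y\sum_t(z_{t+1}-z_t)\sinh z_t\\
&\le2Zr_1+4\eta^2\sum_t\big(\alpha+\|q_t-q_1\|_1\big).
\end{align*}
Since $\|q_t-q_1\|_1\le2r_t+2r_1$ and $T\ge Z/\eta^2$, this gives
\[
\frac1T\sum_tV_t(h_t)\le\eta(10r_1+8\bar r+4\alpha).
\]

If $\bar r\le2\rho$ we are done. Otherwise $r_1\le2\bar r$ and $\alpha\le\rho\le\bar r/2$, and \eqref{eq:tvmain} becomes
\[
\bar r\le2\rho+2\alpha+\frac{\max(\gamma,\sqrt\alpha)}8\,\bar r-\frac{\bar r^2}{4(1+\bar r)}.
\]
If $\gamma\ge\sqrt\alpha$, then $\bar r\le(2\rho+2\alpha)/(1-\gamma/8)\le(2+\gamma)(\rho+\alpha)$. If $\gamma<\sqrt\alpha$, the last two terms sum to at most $0$ when $\bar r\ge1$, and to at most $(\sqrt\alpha\,\bar r-\bar r^2)/8\le\alpha$ when $\bar r<1$. In every case $\bar r\le(2+\gamma)\rho+3\alpha$.

\medskip\noindent
\textbf{Privacy analysis.} The first $n$ samples are used only by an $\eps$-DP algorithm. The other $n$ are used only in the $T$ draws. Each draw is $4\lambda$-DP, and $\eps_0=4\lambda$ satisfies \eqref{eq:comp}. The output is a function of $q_1,h_1,\dots,h_T$.
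\end{proof}

\subsection{Hellinger distance}

\begin{proof}[Proof of Theorem~\ref{thm:red}(b)]
\textbf{The algorithm.} Let $\cH=\bigcup_{k\le n}\cH_k$. The prior picks $k\le n$ uniformly and then a uniform member of $\cH_k$. Set
\begin{gather*}
\kappa=\frac1{17n^5},\qquad Z=\log\frac{12}\kappa,\qquad\eta=\frac\gamma{400},\qquad T=\lceil Z/\eta^2\rceil,\\
\lambda=\frac\eps{4T}\le\eta,\qquad J=\lceil\log n\rceil,\qquad m=\Big\lfloor\frac n{JT}\Big\rfloor .
\end{gather*}
The claimed bound is trivial if $m=0$ (in which case we output $\nu$) or if $k>n$, so assume neither holds.

The algorithm has $J$ phases, each using $mT$ fresh samples. A phase starts from a density $q_1\ge\kappa\bar U$, which in the first phase is $\nu$. It runs Algorithm~\ref{alg:tester} with
\[
\varphi_{t,h}=\operatorname{clip}\big(2\sqrt{h/q_t}-2\big),\qquad
o_{t,h}=\int(\varphi_{t,h}+3\eta\varphi_{t,h}^2)q_t,\qquad
q_{t+1}=\frac{q_te^{\eta\varphi_t}}{\int q_te^{\eta\varphi_t}},
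\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$. The phase returns
\[
q_1'=\Big(1-\frac1n\Big)\frac1T\sum_{t\le T}q_t+\frac\nu n\ \ge\ \kappa\bar U .
\]
The next phase starts from $q_1'$, and the last phase returns $\hat f$.

\medskip\noindent
\textbf{Utility analysis.}
\emph{Step I: a good candidate.} Take $h^*$ from Lemma~\ref{lem:cover} and let $\rho=1-\int\sqrt{gh^*}$. Then $\int(\sqrt g-\sqrt{h^*})^2\le2\rho$. By the Cauchy--Schwarz inequality, replacing $\min(f,\bar U)$ with $h^*$ changes the integral defining $\rho$ by at most $1/n$. So
\[
\rho\le\hel(f,g)+\int_{f>\bar U}\sqrt{gf}+\frac1n .
\]
On the part of $\{f>\bar U\}$ where $g\le2U$, we have $g\le2f/n^2$, so this part contributes at most $\sqrt2/n$. On the remaining part we have $\min(g,f)\le2(\min(g,f)-U)$. Moreover, by AM--GM,
\[
\sqrt{gf}=\min(g,f)+\sqrt{\min(g,f)}\,\big|\sqrt g-\sqrt f\big|\le\frac6\gamma\min(g,f)+\frac\gamma{20}(\sqrt g-\sqrt f)^2 .
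\]
The envelope property now gives
\begin{equation}\label{eq:rho}
\rho\le\Big(1+\frac\gamma5\Big)\hel(f,g)+\frac{12\Delta}\gamma+\frac3n .
\end{equation}

\emph{Step II: the tests.} Fix a phase and condition on the earlier ones. Let $r_t=\hel(q_t,g)$, with average $\bar r$, and let $\omega_t(h)=\int\varphi_{t,h}^2q_t$. We use three bounds:
\[
V_t(h^*)\ge2r_t-4\rho,\qquad
\int\varphi_{t,h}^2\,g\le2\omega_t(h)+4r_t,\qquad
\omega_t(h^*)\le16(\rho+r_t).
\]
The first is the integral of Claim~\ref{cl:hel}. The second follows from $g\le2q_t+2(\sqrt g-\sqrt{q_t})^2$. The third follows from $\varphi_{t,h^*}^2q_t\le4(\sqrt{h^*}-\sqrt{q_t})^2$. Since $\lambda\le\eta$, they imply
\begin{align*}
a_t^-(h^*)&\ge V_t(h^*)-5\eta\omega_t(h^*)-4\eta r_t\ge(2-84\eta)r_t-(4+80\eta)\rho,\\
a_t^+(h_t)&\le V_t(h_t)-\eta\omega_t(h_t)+4\eta r_t .
\end{align*}
Apply Lemma~\ref{lem:tester} with $\beta/J$ in place of $\beta$. With probability at least $1-2\beta$, every phase satisfies
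\begin{equation}\label{eq:helmain}
(2-88\eta)\bar r\le(4+80\eta)\rho+\frac1T\sum_t\big(V_t(h_t)-\eta\omega_t(h_t)\big)+\xi,
\end{equation}
where $\xi=O(kD/(\eps m))=O(kD\log^2n/(\gamma^2\eps n))$.

\emph{Step III: the corrections.} Let $z_t=\log(q_t/q_1)$. Then $z_{t+1}=z_t+\eta\varphi_t-c_t$, where
\[
-\eta\le c_t=\log\int q_te^{\eta\varphi_t}\le\eta\int\varphi_tq_t+\eta^2\omega_t(h_t).
\]
Where $z_t\ge\log(4/\kappa)$, we have $q_t\ge4\bar U\ge4h_t$, so $\varphi_t=-1$ and $z_t$ does not increase. Hence $z_t\le Z$ everywhere. Using the upper bound on $c_t$, then $\int(e^{z_{T+1}}-1)q_1=0$ and Claim~\ref{cl:kl}, we get
\[
\eta\sum_t\big(V_t(h_t)-\eta\omega_t(h_t)\big)\le\int z_{T+1}\,g\le6Zr_1 .
\]
So \eqref{eq:helmain} gives $(1-44\eta)\bar r\le(2+40\eta)\rho+3\eta r_1+\xi/2$.

By convexity, $r_1'=\hel(q_1',g)$ is at most $\bar r+1/n$. Let $r_\infty=((2+40\eta)\rho+\xi/2+1/n)/(1-47\eta)$. Then
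\[
r_1'-r_\infty\le\frac{3\eta}{1-44\eta}\,(r_1-r_\infty).
\]
The ratio is less than $1/e$, so after $J$ phases
\[
\hel(\hat f,g)\le r_\infty+\frac1n\le\Big(2+\frac\gamma2\Big)\rho+\xi+\frac3n .
\]
The claim follows from \eqref{eq:rho}, because $(2+\gamma/2)(1+\gamma/5)\le2+\gamma$.

\medskip\noindent
\textbf{Privacy analysis.} A phase consists of $T$ draws that are each $(\eps/T)$-DP, and different phases use disjoint samples.
\end{proof}

\section{Private envelopes for mixture distributions}\label{sec:mix}

We now construct an envelope. The component class may have no finite cover. We ask instead for an infinite cover in which any $n$ points rule out all but boundedly many members.

\begin{definition}[Prunable cover]\label{def:prune}
An \emph{$(n,v,L)$-prunable cover} of a class $\cF$ of densities, where $v,L\ge1$, is a pair of classes $\cU,\cB$ of sub-densities with $\cU\cup\cF\subseteq\cB$ and the following properties.
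\begin{enumerate}
\item $\cB$ has pseudo-dimension at most $v$.
\item For every $f\in\cF$ there is $u\in\cU$ with $\int(f-u)_+\le2/n$.
\item Say that $u$ is \emph{beaten} on a data set $S$ if some $b\in\cB$ has $b(x)>4n\,u(x)$ for all $x\in S$. For every $S$ with at most $n$ entries, the list $\cL(S)$ of members of $\cU$ that are not beaten on $S$ has size at most $L$.
\end{enumerate}
\end{definition}

\begin{theorem}[Private envelopes]\label{thm:env}
Suppose $\cF$ has an $(n,v,L)$-prunable cover, where $n\ge2$. Let $\theta\in(0,1]$ and $D=v\log n+\log(1/\beta)$. Algorithm~\ref{alg:env} is $(\eps,\delta)$-DP, and its output $U$ always satisfies $\int U\le16n^2$. Let $g$ be any distribution, $k\ge1$ and $f\in\kmix(\cF)$. Given $n$ samples from $g$, with probability at least $1-5\beta$ the output is a $(\theta,\Delta)$-envelope for $(g,f)$, where
\[
\Delta=O\Big(\frac{kD}{\theta n}+\frac{k\log(L/(\beta\delta))}{\eps n}\Big).
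\]
The algorithm does not depend on $k$.
\end{theorem}

The algorithm scores a proposed set $A$ of components by playing it against a challenger $B$. For a finite set $A\subseteq\cB$, let $u_A$ be the pointwise maximum of its members, with $u_\emptyset=0$. Let $N(R)$ be the number of entries of $S$ in $R$. Define
\[
W(A,B)=\{x:u_B(x)>4n\,u_A(x)\},\qquad
\ell_S(A)=\max_{B\subseteq\cB\text{ finite}}\big\{N(W(A,B))-\tau|B|\big\}.
\]
Thus the challenger wins the points at which it is much larger than $A$, and pays $\tau$ for each component it uses. Taking $B=\emptyset$ shows that $\ell_S\ge0$. The maximum is attained because only finitely many non-negative values can occur. Changing one entry of $S$ changes $\ell_S(A)$ by at most $1$.

\begin{algorithm}[h]
\caption{Private Envelope}\label{alg:env}
\begin{algorithmic}[1]
\Require A data set $S$ of size $n$, a prunable cover, and parameters $\theta,\beta,\eps,\delta$.
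\State Let $s=cD$ for a large absolute constant $c$.
\State Let $\tau=49s/\theta$ and $\Lambda=\eps(\tau+1)/2+\log(4L/\delta)$.
\State Draw $A\subseteq\cL(S)$ with probability proportional to $w(A)=\exp(-\frac\eps2\ell_S(A)-\Lambda|A|)$.
\State \Return $U=16n\,u_A$ if $|A|\le n$, and $U=0$ otherwise.
\end{algorithmic}
\end{algorithm}

The range of this mechanism depends on the data. It is private nonetheless because $A$ pays more for a component than the challenger does. If a component is on the list only because of one data point, then the challenger can cancel it at price $\tau+1$, so $A$ almost never includes it.

\begin{lemma}\label{lem:remove}
Let $S_0$ be obtained from $S$ by deleting $j\in\{0,1\}$ entries, and let $u$ be beaten on $S_0$. Then $\ell_S(A\setminus\{u\})\le\ell_S(A)+\tau+j$ for every finite $A\subseteq\cU$.
\end{lemma}

\begin{proof}
Let $B$ attain $\ell_S(A\setminus\{u\})$, and let $b$ beat $u$ on $S_0$. At a point of $S_0$ in $W(A\setminus\{u\},B)$, we have both $u_B>4n\,u_{A\setminus\{u\}}$ and $b>4n\,u$. So this point lies in $W(A,B\cup\{b\})$. Using $B\cup\{b\}$ against $A$ therefore loses at most $j$ points and costs at most $\tau$ more.
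\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
The bound on $\int U$ follows from $\int u_A\le|A|$.

\medskip\noindent
\textbf{Utility analysis.} For each component of $f$, choose a member of $\cU$ as in property 2. Let $A^*$ be the resulting set. Then $|A^*|\le k$ and $\int(f-u_{A^*})_+\le2/n$. Define $g'=\min(g,4u_{A^*})$. Where $g\ge4f$ we have $g\le4(\sqrt g-\sqrt f)^2$, so
\begin{equation}\label{eq:outmass}
\int(g-g')\le\int(g-4f)_++\frac8n\le8\hel(f,g)+\frac8n .
\end{equation}
For the analysis only, mark each sample $x$ as an \emph{inlier} independently with probability $g'(x)/g(x)$. Let $N_{\rm in}(R)$ be the number of inliers in $R$, and let $N_{\rm out}$ be the number of samples that are not inliers.

\emph{Step I: properties of the sample.} Each of the following statements holds with probability at least $1-\beta$:
\begin{align}
N_{\rm out}&\le16n\hel(f,g)+s,\label{eq:E1}\\
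N_{\rm in}(W(A^*,B))&\le s|B|&&\text{for all finite }B\subseteq\cB,\label{eq:E2}\\
n\int_{W(A,A^*)}g'&\le2N_{\rm in}(W(A,A^*))+s(|A|+1)&&\text{for all finite }A\subseteq\cU.\label{eq:E3}
\end{align}
All three come from Theorem~\ref{thm:vc}, applied to the marked samples.

For \eqref{eq:E1}, use a single set and \eqref{eq:outmass}.

For \eqref{eq:E2}, note that the sets $\{b>4n\,u_{A^*}\}$ with $b\in\cB$ form a class of VC dimension at most $v$. On such a set $g'\le b/n$, so its $g'$-mass is at most $1/n$. Thus each of these sets contains at most $s$ inliers. The set $W(A^*,B)$ is a union of $|B|$ of them.

For \eqref{eq:E3}, if $|A|=a\ge1$, then $W(A,A^*)$ is the intersection of the $a$ sets $\{u<u_{A^*}/(4n)\}$, $u\in A$. Such intersections induce at most $(2n+1)^{va}$ subsets of $2n$ points. For $a=0$ there is a single set. Take a union bound over $a$ with failure probabilities $\beta2^{-a-1}$.

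Fix a marked sample with all three properties, and write $\ell=\ell_S$. By \eqref{eq:E2} and $\tau\ge s$, we have $\ell(A^*)\le N_{\rm out}$.

\emph{Step II: properties of the draw.} Let $\Gamma=k\tau+\frac2\eps(k\Lambda+k+\log\frac1\beta)$. We show that each of the following holds with probability at least $1-\beta$ over $A$:
\begin{equation}\label{eq:draw}
\ell(A)\le\ell(A\cup A^*)+\Gamma,\qquad\qquad\tau|A|\le N_{\rm out}+\Gamma .
\end{equation}
Put $A^\circ=A^*\cap\cL(S)$. Applying Lemma~\ref{lem:remove} with $j=0$ to the members of $A^*\setminus A^\circ$ gives
\[
\ell(A\cup A^\circ)\le\ell(A\cup A^*)+k\tau,\qquad\ell(A^\circ)\le N_{\rm out}+k\tau .
\]
The map $A\mapsto A\cup A^\circ$ sends subsets of $\cL(S)$ to subsets of $\cL(S)$, and it is at most $2^k$-to-one. Hence $\E[w(A\cup A^\circ)/w(A)]\le2^k$. By Markov's inequality, with probability at least $1-\beta$,
\[
\tfrac\eps2\big(\ell(A)-\ell(A\cup A^\circ)\big)-k\Lambda\le k+\log\tfrac1\beta .
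\]
This gives the first bound in \eqref{eq:draw}. For the second, use $\ell\ge0$ and $e^{\eps\tau/2-\Lambda}\le1/L$ to get
\[
\E\,e^{\eps\tau|A|/2}\le\frac{(1+1/L)^L}{w(A^\circ)}\le\exp\Big(1+\tfrac\eps2(N_{\rm out}+k\tau)+k\Lambda\Big),
\]
and apply Markov's inequality again.

\emph{Step III: few inliers are missed.} Write $W=W(A,A^*)$. Let $B$ attain $\ell(A\cup A^*)$, and write $W'=W(A\cup A^*,B)$. Since $W'\subseteq W(A^*,B)$, the set $W'$ contains at most $s|B|$ inliers. Thus
\[
0\le\ell(A\cup A^*)\le N_{\rm out}-(\tau-s)|B|,\qquad\text{and so}\qquad s|B|\le\frac\theta{48}N_{\rm out}.
\]
Against $A$, the challenger $B\cup A^*$ wins all of $W'\cup W$. Therefore
\[
\ell(A)\ge N(W')+N(W\setminus W')-\tau|B|-k\tau\ge\ell(A\cup A^*)+N_{\rm in}(W)-s|B|-k\tau .
\]
Together with \eqref{eq:draw}, this gives
\[
N_{\rm in}(W)\le\frac\theta{48}N_{\rm out}+2\Gamma,\qquad s|A|\le\frac\theta{48}N_{\rm out}+\Gamma .
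\]
Let $X$ be the right side of \eqref{eq:E3}. By \eqref{eq:E1},
\[
X\le\frac\theta{16}N_{\rm out}+5\Gamma+s\le\theta n\hel(f,g)+O(\Gamma).
\]
Suppose $|A|\le n$. Outside $W$ we have $g'\le4u_{A^*}\le16n\,u_A=U$. Also $\min(g,f)\le g'+(f-u_{A^*})_+$ everywhere. So
\[
\int(\min(g,f)-U)_+\le\int_Wg'+\frac2n\le\frac{X+2}n .
\]
If $|A|>n$, then $X\ge n$, and the bound $(X+2)/n$ holds because the left side is at most $1$. In both cases $U$ is a $(\theta,O(\Gamma/n))$-envelope, as claimed.

\medskip\noindent
\textbf{Privacy analysis.} Let $S,S'$ be neighbours, let $S_0$ consist of their $n-1$ common entries, and let $P,P'$ be the two laws of $A$. Note that $\cL(S_0)\subseteq\cL(S)\cap\cL(S')$. Let $Q$ be the event $A\subseteq\cL(S_0)$.

Take $u\in\cL(S)\setminus\cL(S_0)$. By Lemma~\ref{lem:remove}, every $A$ containing $u$ satisfies
\[
w(A)\le e^{\eps(\tau+1)/2-\Lambda}\,w(A\setminus\{u\})=\frac\delta{4L}\,w(A\setminus\{u\}).
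\]
So $P(u\in A)\le\delta/(4L)$, and a union bound gives $P(Q^c)\le\delta/4$. Likewise $P'(Q^c)\le\delta/4$. Conditioned on $Q$, the two laws have the same support, and their weights agree to within a factor $e^{\eps/2}$. Hence for every event $O$,
\[
P(O)\le P(O\mid Q)+\frac\delta4\le e^\eps P'(O\mid Q)+\frac\delta4\le e^\eps P'(O)+\frac{(1+e^\eps)\delta}4\le e^\eps P'(O)+\delta.\qedhere
\]
\end{proof}

\section{Agnostic private learning of GMMs}\label{sec:gmm}

It remains to give Gaussians a prunable cover. A truncated Gaussian is beaten if the data in its support lie in a thin slab. If they do not, then $d+1$ of the data points determine the Gaussian up to polynomial distortion.

\subsection{A prunable cover for Gaussians}

\begin{lemma}\label{lem:gauss}
For every $n\ge2$, the class $\cG_d$ has an $(n,v,L)$-prunable cover with $v=O(d^2)$ and $\log L=O(d^2\log(nd))$.
\end{lemma}

\begin{proof}
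Let $\cB$ consist of the functions $f\one_{\{p\ge0\}}$, where $f\in\cG_d$ and $p$ is a polynomial of degree at most $2$. Let $\cC$ be a maximal set of Gaussians with pairwise total variation distances greater than $1/n$. For $f=\cN(\mu,\Sigma)$, put
\[
E_f=\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le dn\},
\]
and let $\cU=\{f\one_{E_f}:f\in\cC\}$.

\textbf{Property 1.} For fixed $(x,y)$, whether $f(x)\one_{\{p(x)\ge0\}}>y$ is decided by one affine inequality in the coefficients of $p$ and one in the coefficients of the quadratic $\log f$. Each has $\binom{d+2}2$ unknowns. So $v$ is at most the VC dimension of intersections of two halfspaces in dimension $O(d^2)$, which is $O(d^2)$.

\textbf{Property 2.} By maximality, every Gaussian is within $1/n$ of some $f\in\cC$. By Markov's inequality, $f$ has mass at most $1/n$ outside $E_f$.

\textbf{Property 3.} Suppose $f\one_{E_f}\in\cL(S)$. Choose affine coordinates in which $f=\cN(0,I)$. Let $S_f=S\cap E_f$ and $\sigma=1/(8n)$.

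We claim that $S_f$ lies in no slab $\{x:|\langle a,x\rangle-t|\le\sigma\}$ with $\|a\|=1$. If it did, let $b$ be the Gaussian that is $\cN(t,\sigma^2)$ along $a$ and, independently, standard on $a^\perp$. On the slab, $b/f\ge e^{-1/2}/\sigma>4n$. Outside $E_f$, the truncated function vanishes and $b>0$. So $b$ would beat $f\one_{E_f}$ on $S$, a contradiction.

In particular, $S_f$ affinely spans $\R^d$. Choose $y_0,\dots,y_d\in S_f$ that span a simplex of largest volume, and let $M$ be the matrix with columns $y_i-y_0$. By Cramer's rule, every $y\in S_f$ equals $y_0+Mz$ for some $z$ with $\|z\|_\infty\le1$. For each unit vector $a$, the claim gives $y\in S_f$ with
\[
\sigma<|\langle a,y-y_0\rangle|\le\sqrt d\,\|M^\top a\|.
\]
Also $\|y_i\|\le\sqrt{dn}$ for all $i$. So the singular values of $M$ lie in $[\sigma/\sqrt d,\,2d\sqrt n]$.

Consider the affine map that sends $y_0,\dots,y_d$ to $0,e_1,\dots,e_d$. It is determined by this tuple of data points. It sends $f$ to $\cN(-M^{-1}y_0,M^{-1}M^{-\top})$, which lies in
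\[
\mathcal K=\{\cN(\mu,\Sigma):\|\mu\|\le R,\ R^{-1}I\preceq\Sigma\preceq RI\},\qquad R=64n^2d^2 .
\]
There are at most $n^{d+1}$ tuples, and invertible affine maps preserve total variation. It remains to bound the size of a subset of $\mathcal K$ with pairwise distances greater than $1/n$.

Suppose the means and covariances of two members of $\mathcal K$ agree entrywise to within $\xi=1/(nRd)$. The sum of the two Kullback--Leibler divergences between them is
\[
\tfrac12\big\|\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_1^{-1/2}\big\|_F^2+\tfrac12(\mu_1-\mu_2)^\top(\Sigma_1^{-1}+\Sigma_2^{-1})(\mu_1-\mu_2)\le2R^2d^2\xi^2 .
\]
By Pinsker's inequality, they are within $1/n$ in total variation. So each cell of a grid of side $\xi$ in $[-R,R]^{d^2+d}$ contains at most one member of the subset. We may therefore take $L=n^{d+1}(2R/\xi+1)^{d^2+d}$.
\end{proof}

\subsection{Proofs of the main theorems}

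\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $\alpha'=\alpha/15$ and $\beta'=\beta/8$, and draw $3n$ samples. Run Algorithm~\ref{alg:env} on the first $n$, with $\theta=\alpha'$, confidence parameter $\beta'$ and the cover of Lemma~\ref{lem:gauss}. Pass its output and the other $2n$ samples to Theorem~\ref{thm:red}(a), with parameters $\alpha'$ and $\beta'$. The two parts of the data are disjoint, so the algorithm is $(\eps,\delta)$-DP.

Let $\mathrm{OPT}$ be the distance from $g$ to $\kmix(\cG_d)$, and fix $f\in\kmix(\cG_d)$ with $\dtv(f,g)\le\mathrm{OPT}+\alpha'$. We have $D=O(d^2\log n+\log(1/\beta))$, $\log L=O(d^2\log(nd))$ and $K_\gamma\ge3/4$. So for some $n$ of the stated order, Theorem~\ref{thm:env} gives $\Delta\le\alpha'$, and the sample condition of Theorem~\ref{thm:red}(a) holds. With probability at least $1-8\beta'$,
\[
\dtv(\hat f,g)\le(2+\gamma)(\mathrm{OPT}+\alpha')+12\alpha'\le(2+\gamma)\mathrm{OPT}+\alpha.\qedhere
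\]
\end{proof}

The output $\hat f$ is generally not a GMM. If a $k$-component GMM is required, one can stop at the initial estimate $q_1$ in the proof of Theorem~\ref{thm:red}(a). It has error at most $3\,\mathrm{OPT}+\alpha$, and needs only the sample size for $\gamma=1$.

\begin{proof}[Proof of Theorem~\ref{thm:hel}]
Take two disjoint sets of $\lfloor n/2\rfloor$ samples. Run Algorithm~\ref{alg:env} on the first with $\theta=\gamma^2/120$, and the algorithm of Theorem~\ref{thm:red}(b) on the second. Use confidence parameter $\beta/7$ in both. The combination is $(\eps,\delta)$-DP and does not depend on $k$.

For the analysis, fix a value of $k$ that attains the minimum in the theorem, and fix $f\in\kmix(\cG_d)$ within $1/n$ of the infimum. Neither choice depends on the sample. By Theorems~\ref{thm:env} and~\ref{thm:red}(b), with probability at least $1-\beta$,
\[
\hel(\hat f,g)\le(2+\gamma)\hel(f,g)+O\Big(\frac{kD}{\gamma^3n}+\frac{k\log(L/(\beta\delta))}{\gamma\eps n}+\frac{kD\log^2n}{\gamma^2\eps n}\Big).
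\]
Substituting the values of $v$ and $L$ from Lemma~\ref{lem:gauss} finishes the proof.
\end{proof}

\subsection{Optimality}

Parts (a) and (b) below do not involve privacy. They use the familiar device of hiding a random perturbation at a scale that the sample cannot resolve \citep{CDSS14,BKM19}. We include them to confirm that the obstruction already occurs for Gaussians.

\begin{proposition}\label{prop:lower}
Let $d\ge1$ and $1\le C<2$.
\begin{enumerate}
\item[(a)] There is $\alpha>0$ such that, for all $k$ and $n$, the class $\kmix(\cG_d)$ has no $C$-agnostic $(n,\alpha,1/3)$-learner.
\item[(b)] For each sufficiently large $k$ there is $\alpha>0$ such that, for all $n$, the same holds with $\hel$ in place of $\dtv$.
\item[(c)] Let $k\ge3$, let $\alpha$ and $\eps$ be at most a small absolute constant, and let $\delta\le(\eps/d)^c$ for a large absolute constant $c$. An $(\eps,\delta)$-DP algorithm that achieves $\hel(\hat f,g)\le\alpha$ with probability $0.9$ for all $g\in\kmix(\cG_d)$ needs $\frac1\alpha\,\tilde\Omega\big((kd^2+k\log(1/\delta))/\eps\big)$ samples.
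\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f_\pm=\cN(\pm\mu e_1,I)$ for a small $\mu>0$. Let $f_0=(f_++f_-)/2$ and $\rho=\dtv(f_\pm,f_0)=\Theta(\mu)$. Cut $\R^d$ into an even number $N$ of slabs $Q$ orthogonal to $e_1$, each with $f_0(Q)=1/N$. The sign of $f_+-f_-$ is constant inside each slab.

Given a sign $\sigma$, let $p_Q=\min\{1,1/(Nf_\sigma(Q))\}$. Build a random distribution $g_\sigma$ independently on each slab, as follows.
\begin{itemize}
\item If $p_Q<1$, map $Q$ to the circle $\R/\mathbb Z$ by the conditional distribution function of $x_1$ under $f_\sigma$. Let $R_Q$ be the preimage of a uniformly random arc of length $p_Q$. Keep $f_\sigma$ on $R_Q$ and put no mass on the rest of $Q$.
\item If $p_Q=1$, keep $f_\sigma$ on $R_Q=Q$. Add an atom of mass $1/N-f_\sigma(Q)$ at a point drawn from $f_\sigma(\cdot\mid Q)$.
\end{itemize}
For every outcome, $g_\sigma(Q)=1/N$, the atoms have total mass $\rho$, and $\dtv(g_\sigma,f_\sigma)=\rho$.

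Fix $n$ and let $N\to\infty$. The slabs visited by the sample are independent of $g_\sigma$, and they are distinct with probability $1-o(1)$. Given distinct slabs, the points are independent with laws $f_\sigma(\cdot\mid Q)$, and they are independent of the construction on all other slabs. The densities $\frac1N\sum_Qf_\sigma(\cdot\mid Q)$ converge to $f_0$ pointwise, and hence in $L_1$. So for both signs, the law of the sample tends to $f_0^n$ in total variation.

If the learner outputs the density $q$, then $\dtv(g_\sigma,q)=\rho+\sum_Q\int_{R_Q}(f_\sigma-q)_+$. Each summand lies in $[0,1/N]$. Apply Chebyshev's inequality to the unvisited slabs. With probability $1-o(1)$, the error is
\[
\rho+\Psi_\sigma(q)+o(1),\qquad\text{where }\ \Psi_\sigma(q)=\sum_Qp_Q\int_Q(f_\sigma-q)_+ .
\]
A slab inside $\{|x_1|\le2/\sqrt\mu\}$ has $p_Q\ge e^{-4\sqrt\mu}$, and for large $N$ these slabs cover $\{|x_1|\le1/\sqrt\mu\}$. So for every density $q$,
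\[
\Psi_+(q)+\Psi_-(q)\ge e^{-4\sqrt\mu}\Big(\int_{|x_1|\le1/\sqrt\mu}\max(f_+,f_-)-1\Big)=:2c_\mu\rho .
\]
Here $c_\mu\to1$ as $\mu\to0$, since $\int\max(f_+,f_-)=1+2\rho$ and the omitted tails have mass $o(\mu)$. For one of the two signs, the error is thus at least $(1+c_\mu)\rho-o(1)$ with probability at least $1/2-o(1)$. The same is then true for some fixed outcome of $g_\sigma$. Choose $\mu$ with $1+c_\mu>C$, and take $\alpha<(1+c_\mu-C)\rho$.

\medskip
(b) Take $k+1$ Gaussians $f_0,\dots,f_k$ with identity covariance. Let $\bar f_j$ be the uniform mixture of those other than $f_j$. As the means move apart, $\hel(\bar f_i,\bar f_j)\to1/k$ for $i\ne j$. Fix the means so that all these values are at least $1/(k+1)$.

Let $g_j=\frac k{k+1}\bar f_j+\frac1{k+1}P_j$, where $P_j$ is the empirical measure of $N$ draws from $f_j$. As $N\to\infty$, the law of $n$ samples from the random $g_j$ converges in total variation to a limit that does not depend on $j$. Put $\rho=1-\sqrt{k/(k+1)}\le1/(2k)$. Every density $q$ satisfies
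\[
\hel(g_j,q)=\rho+(1-\rho)\hel(\bar f_j,q),
\]
so the best $k$-mixture has error $\rho$.

Let $r=\lceil k/2\rceil$. By the variance identity for the vectors $\sqrt{\bar f_j}$ in $L_2$, the average of $\hel(\bar f_j,q)$ over any $r$ indices is at least $\frac{r-1}{2r(k+1)}$. So every $q$ has $\hel(g_j,q)\ge(2-O(1/k))\rho$ for more than half of the indices $j$. The claim follows as in (a).

\medskip
(c) Suppose the algorithm uses $n$ samples. Let $K$ be a large constant and $w=K\alpha\le1$. We use the algorithm to learn an unknown mixture $f$ of $k-1$ Gaussians.

Pick $E$ uniformly from $K$ fixed disjoint balls. With probability at least $1-K^{-1/2}$, we have $f(E)\le K^{-1/2}$. Take a Gaussian $f_0$ with $f_0(E^c)\le\alpha$, and let $g=(1-w)f_0+wf$. By Markov's inequality, $\lfloor10wn\rfloor$ samples from $f$ suffice to simulate $n$ samples from $g$, except with probability $0.1$. In that event, which does not depend on the data, we abort. Each sample is used at most once, so the simulation preserves privacy.

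If $\hel(\hat f,g)\le\alpha$, then the Cauchy--Schwarz inequality gives
\[
\int_{E^c}|\hat f-g|\le2\alpha+2\sqrt{2\alpha\,g(E^c)},\qquad\text{where }g(E^c)\le2w .
\]
Hence $\|\hat f\one_{E^c}/w-f\|_1=O(K^{-1/2})$. Output a $(k-1)$-mixture that is nearly closest to $\hat f\one_{E^c}/w$ in $L_1$. This learns $f$ to a small constant total variation error with probability at least $2/3$. Theorem~\ref{thm:amn} now gives $10wn=\tilde\Omega((kd^2+k\log(1/\delta))/\eps)$.
\end{proof}

\section{More on related work}\label{sec:related}

\citet{CDSS14} showed that factors below $2$ are impossible for histograms. \citet{BKM19} attained factor $2$ for finite classes by finding a distribution that is nearly as close to every candidate as $g$ is. The same idea underlies our total variation tests. \citet{BBEKM21} made the sample size nearly optimal, and \citet{KST26} and \citet{AACSSZ26} made it optimal; see also \citet{Z26}. These results are non-private and concern finite classes. Private selection from a finite class was introduced by \citet{BKSW19} and achieved with factor $3$ by \citet{AAK21}.

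Alternating a privately chosen test with a correction of the estimate is the scheme of private multiplicative weights \citep{HR10,HLM12}. The $\sinh$ update is mirror descent with the hyperbolic entropy of \citet{GHS20}.

Non-private Hellinger oracle inequalities with model selection are provided by $\rho$-estimators \citep{BBS17,BB18}. Our loss $\ell_S$, a maximum over penalized challengers, is modelled on their criterion, and they also use bounded functions of $\sqrt{h/q}$ as tests. \citet{CL26} study non-private Hellinger estimation of GMMs by minimum distance methods.

\subsection{Discussion on stability}

Coarse private localization followed by selection from a finite set is also the plan of \citet{AAK21} and \citet{AMN24}. We follow the former in using a maximal packing as a cover. Counting candidates through a few data points comes from sample compression \citep{ABHLMP20}, which \citet{AAL24} and \citet{AMN24} both use. An exponential mechanism restricted to a data-dependent list appears in the choosing mechanism of \citet{BNS13}.

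The difference lies in what is localized. List global stability requires one entire mixture to recur in the lists computed from many disjoint subsamples. In \citet{AAL24}, the number of subsamples and their size are both about $kd^2$, and the list and the filter each multiply the approximation factor by a constant. \citet{AMN24} find the components one at a time and pay for composition. An envelope only has to lie above the shared mass. It can be drawn once from the whole sample, and Theorem~\ref{thm:env} makes its effect on the approximation factor arbitrarily small.

\appendix
\section{Additional facts}

The three claims below are inequalities between real numbers, which Section~\ref{sec:red} applies pointwise. On the singular part of the unknown distribution we have $h=q=0$. There, the inequalities of the first two claims hold trivially for every $\varphi\in[-1,1]$. We use the convention $0/0=0$.

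\begin{claim}\label{cl:tv}
Let $g,h\ge0$ and $q\in\R$. Let $\varphi=(h-q)/(h+q_-)$ if $q<h$, and $\varphi=-1$ otherwise. Then $|\varphi|\le1$ and
\[
(g-q)_+\le|g-h|+(1+\varphi)(g-q)-\frac{(h-q)_+^2}{h+q_-}.
\]
\end{claim}
\begin{proof}
If $q\ge h$, the inequality reads $(g-q)_+\le|g-h|$, which holds. If $q<h$, then $0<\varphi\le1$, and the right side equals $|g-h|+\varphi(g-h)+(g-q)$. This is at least $g-q$, which settles the case $g\ge q$. In the remaining case $0\le g<q<h$, we have $\varphi=1-q/h$, and the right side equals $g(1-q/h)\ge0$.
\end{proof}

\begin{claim}\label{cl:hel}
Let $g,h\ge0$, $q>0$ and $\varphi=\operatorname{clip}(2\sqrt{h/q}-2)$. Then
\[
4\sqrt{gh}-2\sqrt{gq}\le(1+\varphi)(g-q)+2h .
\]
\end{claim}
\begin{proof}
By scaling, take $q=1$, $h=t^2$ and $g=y^2$ with $t,y\ge0$. If $t\le\frac12$, then $\varphi=-1$ and the left side is non-positive. If $\frac12\le t\le\frac32$, the right side minus the left side is $(2t-1)(y-1)^2+2(t-1)^2\ge0$. If $t\ge\frac32$, this difference is $2(y-t+\frac12)^2+2t-\frac52\ge0$.
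\end{proof}

\begin{claim}\label{cl:kl}
Let $g,q\ge0$, $Z\ge3$ and $z\le Z$. Then $zg-(e^z-1)q\le3Z(\sqrt g-\sqrt q)^2$.
\end{claim}
\begin{proof}
If $g\ge4q$, the left side is at most $z(g-q)\le Z(g-q)\le3Z(\sqrt g-\sqrt q)^2$. Otherwise let $y=g/q<4$. The supremum of the left side over all real $z$ is $q(y\log y-y+1)\le q(y-1)^2\le9q(\sqrt y-1)^2$.
\end{proof}

\end{document}
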